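# MISSING MASS AND TENT MAPS IN RÉNYI DIVERGENCE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koenker and Mizera (2018) extend their shape constrained Rényi estimators to negative exponents $\alpha$, and rely on duality to conclude that the estimate is a probability density. It need not be, and we find a limit law for the mass it loses. Consider samples from a univariate density that satisfies the shape constraint and has a pole of order $x^{-1}(\log 1/x)^{-1-\kappa}$ at the left end of its support. For $-(1+\sqrt5)/2<\alpha<0$, the missing mass, multiplied by the sample size, converges in law to the positive part of a variable having the invariant density of an explicit tent map. For smaller $\alpha$ this holds after averaging over a fixed number of consecutive sample sizes. When $\alpha=-1$, the estimate fails to be a density with limiting probability $2/3$.

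The same chaotic recursion restricts numerical error bounds. For every $\alpha<0$ there are tied data for which an exponentially small change in the dominating measure alters the integral of the estimate by nearly $1/(1-\alpha)$.

## 1. Introduction

Since Silverman (1982) it has been customary to replace the requirement that a density estimate integrate to one by an integral term in the objective function. Koenker and Mizera (2010) built a family of shape constrained estimators on this device. Given data $X_1,\dots,X_n$ in $\mathbb R^d$ with convex hull $\mathcal H(X)$, they solve

$$(P)\qquad \min\Big\{\frac1n\sum_{i=1}^n g(X_i)+\int_{\mathcal H(X)}\psi(g)\,dm\ \Big|\ g\text{ convex}\Big\}.$$

For a Rényi exponent $\alpha<1$, the function $g$ must be nonnegative and $\psi'(u)=-u^{1/(\alpha-1)}$. The solution $\hat g$ gives the $(\alpha-1)$-concave estimate $\hat f=\hat g^{1/(\alpha-1)}$. Unless we say otherwise, $dm=dx$.

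Han and Wellner (2016) established consistency and pointwise limit theory within the range $\alpha>1-1/d$. Koenker and Mizera (2018) go on to negative $\alpha$, where the model admits unbounded univariate densities and maximum likelihood is unavailable (Doss and Wellner, 2016). Their Propositions 1 and 2 identify $\hat f$ with the solution of a dual maximum entropy problem, and hence with a probability density. They leave open both the asymptotic behavior for $\alpha<0$ and error bounds for the approximation of $dm$.

We approach these questions through the *missing mass*

$$\delta_n=1-\int\hat f\,dm .$$

That it can be positive has a classical counterpart: Burg-type entropies maximized under moment constraints may have solutions with a singular part (Borwein and Lewis, 1993). Our contribution is to show what governs its size. Near a sharp pole, the optimality conditions for (P) iterate a chaotic map, once for each observation. This gives an explicit limit law, Proposition 4, which is our main result. It also gives the instability in Proposition 5.

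The closest statistical results concern the Grenander estimator at the boundary (Woodroofe and Sun, 1993; Balabdaoui, Jankowski, Pavlides, Seregin, and Wellner, 2011). The limits there are functionals of a Poisson process. Here the limit is the invariant law of a deterministic map. We know of no earlier limit distribution for (P) with $\alpha<0$. Proofs are in the Appendix.

## 2. Where the Mass Goes

Put $r=1/(1-\alpha)$ and suppose that $\alpha<1-1/d$, that is, $r<d$. Place a fraction $p$ of the data at one vertex of a simplex, and divide the rest equally among the other vertices. Only affine $g$ need then be considered in (P).

Let $s$ be the affine function equal to 0 at the first vertex and 1 at the others. Choose $g\propto s$ so that $\int s\,g^{-r}=1-p$. The derivatives of the objective in the values at the other vertices vanish, and the derivative at the first vertex is

$$1-\int g^{-r}=1-(1-p)\frac{d-r+1}{d-r}.$$

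If $p>1/(d-r+1)$ this is positive, so $g$ is optimal and mass is missing. For example, when $\alpha=-1$ the data $0,0,0,1$ give an estimate with integral $3/4$.

From now on $d=1$ and $\alpha<0$. We write

$$\beta=1-r\in(0,1),\qquad b=1/\beta=1-1/\alpha>1,$$

so that $\psi(u)=-bu^\beta$. Let $x_1<\dots<x_N$, $N\ge2$, be the distinct data values, with positive weights $w_i$ summing to $n$. Set

$$J_k(g)=\sum_{i\ge k}w_ig(x_i)-b\int_{x_k}^{x_N}g^\beta dx .$$

After rescaling $g$, problem (P) is the minimization of $J_1$, with $g^{-r}=n\hat f$.

The *pinned problem* minimizes $J_1$ over convex $g\ge0$ with $g(x_1)=0$. We denote its solution by $g$, put $f=g^{-r}$, and define the *residuals*

$$y_k=\sum_{i\ge k}w_i-\int_{x_k}^{x_N}f\,dx .$$

**Proposition 1.** *Both problems have unique solutions, which are linear between data values. We have $0\le n\delta_n<\max_i w_i$, and $\delta_n=0$ if $\hat g$ has no zero. If $y_1\ge0$, then $\hat f=f/n$ and $n\delta_n=y_1$.*

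In the absence of ties, then, less than the mass of one observation is lost.

## 3. A Tent Map in the Optimality Conditions

Let $\varepsilon_k=(x_{k-1}-x_1)/(x_k-x_1)$, with $\varepsilon_{N+1}=0$. Let $Y_k$ be the first residual of the pinned problem for the data $x_k,\dots,x_N$ alone. Thus $Y_1=y_1$.

**Proposition 2.** *With constants depending only on $\alpha$,*

$$y_{k-1}=w_{k-1}+\min\{y_k,-by_k\}+O\big(n\varepsilon_k^\beta+n\varepsilon_{k+1}^\beta\big),\qquad 1<k\le N, \tag{1}$$

$$y_k=Y_k+O\big(n\varepsilon_{k+1}^{\beta/4}\big),\qquad 1<k<N. \tag{2}$$

To interpret (1), note that when the ratios are small, the smaller observations appear coincident as seen from $x_k$. The fit between them and $x_k$ is nearly proportional to $(x-x_1)^{-r}$. To match the mean, it must borrow $b$ units of mass from below for every unit left over at $x_k$. The smaller observations repay this debt in turn.

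For unit weights, (1) is a perturbed iteration of

$$T(y)=1+\min\{y,-by\},\qquad y\in I=[-b,1].$$

Its return map to the positive half-line is $y\mapsto-by \bmod 1$. Up to a change of coordinates, this is the negative-base version (Ito and Sadahiro, 2009) of a transformation also due to Rényi (1957).

Skew tent maps were analyzed by Ito, Tanaka, and Nakada (1979), and the substance of the next proposition belongs to that theory. Write $\mathcal Lu$ for the density of $T(Z)$ when $Z$ has density $u$.

**Proposition 3.** *The map $T$ has a unique absolutely continuous invariant law $\nu_\alpha$. It gives positive mass to both half-lines, and its density is proportional to*

$$\sum_{j\ge0}\frac{1\{y\le T^j(1)\}}{s_j},\qquad s_j=\prod_{i<j}T'(T^i(1)), \tag{3}$$

*where $T'(0)=1$. This density is the average of $q=q(\alpha)$ bounded densities $h_1,\dots,h_q$ with disjoint supports, which $\mathcal L$ permutes cyclically. There are $C<\infty$ and $\tau<1$ such that, for every density $u$ of bounded variation on $I$, some mixture $\bar u$ of the $h_i$ satisfies*

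$$\|\mathcal L^j(u-\bar u)\|_\infty\le C\tau^j\|u\|_{BV},\qquad j\ge0. \tag{4}$$

*If $\alpha>-(1+\sqrt5)/2$, then $q=1$.*

## 4. The Limit Law

Suppose that the observations are drawn independently from an $(\alpha-1)$-concave density $f_0$ on $(0,\infty)$. Suppose also that, for some positive constants $\kappa,c_1,c_2$ and all small $x>0$,

$$c_1\le x(\log 1/x)^{1+\kappa}f_0(x)\le c_2. \tag{5}$$

**Proposition 4.** *Under these assumptions, let $Z$ have law $\nu_\alpha$.*

*(i) If $-(1+\sqrt5)/2<\alpha<0$, the law of $n\delta_n$ converges in total variation to that of $\max\{Z,0\}$. In particular,*

$$\mathbb P\Big(\int\hat f\,dx<1\Big)\to\nu_\alpha((0,1])\in(0,1).$$

*(ii) For every $\alpha<0$, the average of the laws of $(n+i)\delta_{n+i}$ over $0\le i<q$ converges in total variation to the law of $\max\{Z,0\}$.*

The limit depends on $\alpha$ alone. The model is correctly specified, and no moment condition is imposed.

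The recursion (1) is not enough to prove this. Its errors are amplified exponentially, and could in principle steer the orbit toward a different invariant law. Results on stochastic stability, such as Keller (1982), treat Markov perturbations, whereas our errors come from a global optimization.

We therefore locate one unusually close pair of order statistics, and show that the position of its lower member spreads a residual smoothly over a short interval. We then match most orbits of $T$ with exact solutions of pinned problems, in a way that nearly preserves Lebesgue measure. This second step is a form of shadowing; compare Coven, Kan, and Yorke (1988).

## 5. Some Examples

### 5.1. The Neyman $\chi^2$ and Its Relatives

The density

$$f_0(x)=\frac{\ell_0}{x\log^2x},\qquad 0<x\le e^{-\ell_0},$$

satisfies our assumptions whenever $\ell_0\ge4+2/|\alpha|$. Indeed, with $p=1-\alpha$ and $\ell=\log(1/x)$, the second derivative of $f_0^{\alpha-1}$ has the sign of $(p-1)\ell^2-(4p-2)(\ell-1)$. Since $\int f_0^\alpha$ over the support is finite, the example also meets the integrability condition for Fisher consistency in Koenker and Mizera (2018).

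When $b$ is an integer, the invariant density is proportional to $b-i$ on $(-i,1-i]$, for $i=0,\dots,b-1$. This follows by substitution in

$$\mathcal Lu(y)=u(y-1)+b^{-1}u((1-y)/b),\qquad y<1. \tag{6}$$

Consequently, for $\alpha=-1/k$ with $k=1,2,\dots$,

$$\mathbb P(n\delta_n>t)\to\frac{2(1-t)}{k+2},\qquad 0\le t\le1 .$$

The Neyman $\chi^2$ estimate, $\alpha=-1$, thus loses mass with limiting probability $2/3$. For $\alpha=-1/2$ the probability is $1/2$. In both cases the loss, when it occurs, is asymptotically a uniformly distributed fraction of one observation.

### 5.2. Error Bounds for the Dominating Measure

Proposition 4 of Koenker and Mizera (2018) gives continuity of $\hat g$ in $dm$. For the log-concave MLE, a bound on the fitted density that does not depend on the data is easy to obtain. If $1\le dm/dx\le1+\epsilon$, the solution for $dm$ is $\epsilon$-optimal for $dx$. The first order conditions then give $\int(\hat f_{dm}^{1/2}-\hat f_{dx}^{1/2})^2\le\epsilon$.

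No such bound, with any modulus of continuity, holds for negative $\alpha$.

**Proposition 5.** *Let $\alpha<0$ and $t<1/(1-\alpha)$. There are $c>0$ and tied data sets in $[0,1]$, of arbitrarily large size $n$, with the following property. For some $0<\epsilon\le e^{-cn}$, one of the two measures $dx$ and $(1+\epsilon x)dx$ gives $\delta_n<2/n$, and the other gives $\delta_n>t$.*

## 6. Conclusion

Negative Rényi exponents admit densities with poles. At the sharp poles considered here the normalization built into (P) can fail, with an explicit limiting frequency. For continuous data the loss is below $1/n$, so it is no obstacle to consistency. With ties it can be large and extremely sensitive to the dominating measure.

We have not determined whether the averaging in Proposition 4(ii) is necessary. Nor have we treated poles of order $x^{-a}$ with $a<1$, for which the ratios of the smallest order statistics do not tend to zero.

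## Appendix A. Proofs

**Proof of Proposition 1.** Linear interpolation between data values raises a convex function and lowers $J_1$. Both problems therefore minimize a continuous, strictly convex, coercive function on a closed finite-dimensional cone. A solution cannot vanish on an interval, since $\psi'(0+)=-\infty$.

For the pinned solution define

$$G(t)=\sum_iw_i(x_i-t)_+-\int(x-t)_+f(x)\,dx .$$

Perturbing $g$ by multiples of $(x-t)_+$, as in Dümbgen and Rufibach (2009) and Han and Wellner (2016), gives

$$G\ge0,\qquad G=0\text{ at }x_1\text{ and at every kink of }g. \tag{7}$$

Call $x_k$ a *knot* if $G(x_k)=0$. The function $G$ is strictly concave between data values, with $G'(x_k-)=-y_k$ and $G'(x_k+)=w_k-y_k$. Hence $y_1<w_1$, and $0<y_k<w_k$ at interior knots.

If $x_k$ is a knot and $u\ge0$ is convex and piecewise linear on $[x_k,x_N]$, then

$$J_k(u)\ge J_k(g)+y_k\{u(x_k)-g(x_k)\}+\int_{x_k}^{x_N}\big(\sqrt{uf}-u^{\beta/2}\big)^2 . \tag{8}$$

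Indeed, the linear term in the expansion about $g$ is $y_k\{u(x_k)-g(x_k)\}+\int G\,du'$, and the last integral is nonnegative. With $s=fu^r$, the remainder has integrand

$$u^\beta\{(b-1)s^{-1/(b-1)}+s-b\}\ge u^\beta(s-1-\log s)\ge u^\beta(\sqrt s-1)^2 .$$

Taking $k=1$ shows that (7) is also sufficient for optimality. It shows too that $g$ solves the unpinned problem when $y_1\ge0$.

Adding constants to $\hat g$ gives $\delta_n\ge0$, with equality if $\hat g>0$. If $\hat g(x_j)=0$, its restrictions to the two sides of $x_j$ solve pinned problems, after rescaling and reflection. Their first residuals satisfy $n\delta_n=y^{\rm left}+y^{\rm right}-w_j<w_j$, where an empty side has residual $w_j$. □

We record some consequences of (7). At a knot $x_j$, the restriction of $g$ to $[x_1,x_j]$ solves the pinned problem with weights $w_1,\dots,w_{j-1},y_j$, because that problem has the same function $G$. It also has the same first residual. We call this *truncation*.

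A *cell* is an interval between two knots on which $g$ is linear. For $0\le\theta<1$, let $a(\theta)$ and $a(\theta)R(\theta)$ be the integrals of $t$ and $1-t$ against $(\theta+(1-\theta)t)^{-r}dt$ on $[0,1]$. With $a_0=1/(1+\beta)$,

$$a(\theta)=a_0\frac{1-(1+b)\theta+b\theta^{1+\beta}}{(1-\theta)^2},\qquad R(\theta)=\frac{b-(1+b)\theta^\beta+\theta^{1+\beta}}{1-(1+b)\theta+b\theta^{1+\beta}} .$$

Thus $1/2\le a\le1$. As $\theta\to0$ we have $a=a_0+O(\theta)$ and $R=b-(1+b)\theta^\beta+O(\theta)$, and these expansions may be differentiated.

For a cell $[x_j,x_k]$ put

$$\theta=\frac{g(x_j)}{g(x_k)},\qquad S=\sum_{j<i<k}w_i\frac{x_i-x_j}{x_k-x_j}.$$

The identity $G(x_j)=G(x_k)$ and the definition of the residuals become

$$y_k+S=(x_k-x_j)g(x_k)^{-r}a(\theta),\qquad y_j=\sum_{j\le i<k}w_i-S-R(\theta)(y_k+S). \tag{9}$$

The ratio of $(\theta+(1-\theta)t)^{-r}$ to $t^{-r}$ is nondecreasing in $t$. Hence $R\le b$, and summing over cells gives $\int f\le(1+b)n$. For the same reason, if $g$ is linear on $[u,v]$, then

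$$\int_u^{u+s(v-u)}f\le s^\beta\int_u^vf,\qquad 0\le s\le1. \tag{10}$$

Residuals are unchanged by translating or rescaling the data. When $x_1=0$, convexity makes $g(x)/x$ nondecreasing.

**Proof of Proposition 2.** Take $x_1=0$. We may assume that the ratios are small, since all residuals are $O(n)$. With $M_k=\int_{x_{k-1}}^{x_k}f$ we have $y_{k-1}=w_{k-1}+y_k-M_k$.

Suppose $x_k$ is not a knot, and let $x_j$ be the preceding knot. By (10), $\int_{x_j}^{x_k}f=O(n\varepsilon_{k+1}^\beta)$. This bounds $M_k$ and, since $y_j\le w_j$, it gives

$$y_k\le Cn\varepsilon_{k+1}^\beta\quad\text{if }x_k\text{ is not a knot}. \tag{11}$$

So (1) holds in this case.

If $x_k$ is a knot, then $y_k>0$ and

$$\int_0^{x_k}xf=y_kx_k+\sum_{i<k}w_ix_i .$$

With $\theta=g(x_{k-1})/g(x_k)\le\varepsilon_k$, this gives $M_k/(1+R(\theta))=y_k+O(n\varepsilon_k)$. Again (1) follows.

For (2), write $\varepsilon=\varepsilon_{k+1}$, $\gamma=g(x_k)$ and $u=g-\gamma$. Let $\tilde g$ and $\tilde f$ belong to the problem defining $Y_k$. Extending $\tilde g$ by zero shows that $J_1(g)\le J_k(\tilde g)$. Also $g^\beta-(g-\gamma)_+^\beta\le\gamma f$, so $J_k(u)\le J_1(g)+Cn\gamma$. Applying (8) to $\tilde g$ yields

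$$\int_{x_k}^{x_N}u\big(\tilde f^{1/2}-u^{-r/2}\big)^2\le Cn\gamma .$$

For $x\ge x_k/\sqrt\varepsilon$ we have $u\ge\gamma/(2\sqrt\varepsilon)$ and $u^{-r}=f(1+O(\sqrt\varepsilon))$. By the Cauchy–Schwarz inequality, this region contributes $O(n\varepsilon^{1/4})$ to $\int|f-\tilde f|$. By (10), the interval $[x_k,x_k/\sqrt\varepsilon]$ contributes $O(n\varepsilon^{\beta/2})$. □

**Proof of Proposition 3.** We use the following standard theorem (Hofbauer and Keller, 1982; Lasota, Li, and Yorke, 1984; see Boyarsky and Góra, 1997). Suppose a piecewise linear interval map, with finitely many pieces, has an iterate whose slopes all exceed one in absolute value. Then there are finitely many densities of bounded variation, with disjoint supports and permuted by $\mathcal L$, for which (4) holds.

The theorem applies to $T$, since an orbit cannot remain nonpositive for more than $b+1$ steps.

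Each $h_i$ is positive on some interval. The images of this interval grow until one contains 0 in its interior. Every cycle of the permutation therefore has a member that is positive almost everywhere near 0. There can be only one such cycle. Thus $\nu_\alpha$ is unique, and it charges both half-lines.

Now let $\alpha>-(1+\sqrt5)/2$, which means $b^2>1+b$. Let $y^*=1/(1+b)$ be the fixed point of $T$. If an interval $U$ contains 0, then $TU$ has right endpoint 1 and length at least $|U|b/(1+b)$. Either $y^*$ is interior to $TU$, or

$$|T^2U|\ge|U|\,b^2/(1+b).$$

Lengths cannot grow indefinitely, so $y^*$ is eventually interior to the images of any interval, and it then remains so. Two successive members of the cycle therefore overlap, and $q=1$.

To verify (3), put $t_j=T^j(1)$ and $u_t=1_{(-\infty,t]}$. By (6),

$$\mathcal Lu_t=u_{T(t)}/T'(t)+(1+1/b)1\{t>0\}u_1 .$$

Since $\sum_{t_j>0}1/s_j=\sum_{i\ge0}(-b)^{-i}=b/(1+b)$, the series (3) is invariant, and its right limit at 0 is positive. Summing the identity $t_{j+1}/s_{j+1}-t_j/s_j=1/s_{j+1}$ gives $\sum_{j\ge0}1/s_j=0$. The series therefore vanishes outside $[1-b,1]$, and uniqueness identifies it. □

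For Proposition 4 we set

$$K=\lfloor n^{1/(1+2.1\kappa)}\rfloor,\qquad L=K^{1/8},\qquad y_0=1/(2+2b).$$

A quantity is *negligible* if it is $O(\exp(-cK^{1/4}))$, and *moderate* if it is $O(e^{CL})$. In particular $n$ is moderate. Constants depend only on $\alpha$ and $f_0$. The estimates in the next two lemmas are uniform over the configurations described.

Given points $0=x_1<\dots<x_N$ and a noninteger $z\in I$, put $j=N+\lfloor z\rfloor$. Let $\Phi(z)$ be the first residual of the pinned problem for $x_1,\dots,x_j$ with weights $1,\dots,1,z-\lfloor z\rfloor$.

**Lemma 1.** *Suppose that $K/3\le N\le K$, that all $\varepsilon_i\le\exp(-K^{1/20})$, and that $\varepsilon_i$ is negligible for $i\ge N-K^{1/4}/2$. Let $z$ be uniform on a subinterval of $I$ of length at least $\exp(-2K^{1/6})$. Then the total variation distance between the laws of $\Phi(z)$ and $T^{N-1}(z)$ is $o(1)$.*

*Proof.* Fix $\zeta\in(0,1)$ with $b\zeta^{b+1}>1$, and put $e_j=\max_i\varepsilon_i^\beta\zeta^{|i-j|}$. Neighboring $e_j$ differ by a factor of at most $1/\zeta$, and $\sum_j\sqrt{e_j}=o(1)$. Moreover $e_j$ is negligible for $j\ge N-K^{1/4}/4$.

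Let $z_j=T^{N-j}(z)$. Call $z$ *regular* if $z<1-\sqrt{e_N}$ and $|z_j|>\sqrt{e_j}$ for all $j$. By (4), the density of $z_j$ is $O(\exp(2K^{1/6}))$ for every $j$, and $O(1)$ for $j<N-K^{1/4}/4$. Hence $z$ is regular with probability $1-o(1)$.

*Construction.* For regular $z$, let $k_0=1$, and let $k_1<\dots<k_p$ be the indices $j\ge2$ with $z_j>0$. Then

$$n_l:=k_l-k_{l-1}\le b+1,\qquad z_{k_{l-1}}=n_l-bz_{k_l}.$$

We build a pinned solution with cells $[x_{k_{l-1}},x_{k_l}]$. Let $\lambda_l$ be their lengths and $S_l$ their sums in (9). Starting from $\rho_0=z_1$ and $\theta_1=0$, define

$$B_l=n_l-S_l-\rho_{l-1},\qquad A_l=B_l/R(\theta_l),\qquad\rho_l=A_l-S_l,$$

where, for $l\ge2$, $\theta_l$ solves

$$\theta_l^ra(\theta_l)R(\theta_l)=\frac{\lambda_{l-1}}{\lambda_l}\,\frac{B_l\,a(\theta_{l-1})}{A_{l-1}} . \tag{12}$$

The left side increases continuously from zero as a function of $\theta_l$.

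Write $e=e_{k_l}$ and $v=\lambda_{l-1}/\lambda_l\le2\varepsilon_{k_l}$. We claim that $\rho_l=z_{k_l}+O(e)$. If this holds at $l-1$, then $B_l$ and, for $l\ge2$, $A_{l-1}$ lie between $c\sqrt e$ and $C$. So (12) gives

$$\theta_l^r\le Cv/\sqrt e\le Cv^r\sqrt e .$$

Thus $\theta_l=o(v)$ and $\theta_l^\beta\le e$. Since $S_l=O(e)$,

$$|\rho_l-z_{k_l}|\le b^{-1}|\rho_{l-1}-z_{k_{l-1}}|+Ce .$$

The choice of $\zeta$ closes the induction. Regularity and the inequality $1-T(y)\ge|y|$ now give $1-\rho_l\ge c\sqrt e$ for $l\ge0$, and $\rho_l\ge c\sqrt e$ for $l\ge1$.

*Optimality.* Define $g(0)=0$ and $g(x_{k_l})^{-r}=A_l/(\lambda_la(\theta_l))$, and interpolate linearly. By (12), successive values have ratios $\theta_l$. Since $\theta_l=o(v)$, the slopes increase strictly.

Give $x_{k_p}$ the weight $\rho_p$ and discard the points above it. Equations (9) then show, working downward, that $G(x_{k_l})=0$ and $y_{k_l}=\rho_l$.

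On the $l$th cell, $G$ starts with slope $1-\rho_{l-1}\ge c\sqrt e$. By (10), this slope decreases by at most $O(e)$ before $x_{k_l-1}$. On $[x_{k_l-1},x_{k_l}]$ the function $G$ is concave and ends at zero. Hence $G\ge0$, and $g$ is the pinned solution. We have proved that

$$\Phi(\chi(z))=T^{N-1}(z),\qquad\text{where }\chi(z)=z+\rho_p-z_{k_p}.$$

*Change of variables.* The difference $\chi(z)-z$ is negligible. The map $\chi$ is injective on regular points. Indeed, $\chi(z)$ determines $k_p$ and the pinned solution, hence its kinks and $z_1$, and these determine $z$.

The indices $k_l$ are locally constant on the regular set. Let primes denote derivatives in $z_1$. Differentiating the recursion gives

$$(r+O(e))(\log\theta_l)'=-\rho_{l-1}'\Big(\frac1{B_l}+\frac1{A_{l-1}}\Big)+O(e)(\log\theta_{l-1})',$$

$$\rho_l'=-\rho_{l-1}'/R(\theta_l)+O(e)(\log\theta_l)',$$

with terms involving $\log\theta_1$ omitted. By induction,

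$$|(\log\theta_l)'|\le C|\rho_{l-1}'|/\sqrt e,\qquad\rho_l'=-b^{-1}\rho_{l-1}'(1+O(\sqrt e)).$$

Since $\sum_j\sqrt{e_j}=o(1)$, it follows that $d\chi/dz=1+o(1)$. The laws of $\chi(z)$ and $z$ are therefore within $o(1)$ in total variation, which proves the lemma. □

**Lemma 2.** *Consider unit weights at $0=x_1<\dots<x_n$, with $x_k=1$ for some $K/2\le k\le K$. Suppose that $x_{k-2}$ and $1/x_{k+1}$ are negligible, that $\varepsilon_i\le1/2$ for $i\le k-2$, and that $Y:=Y_k\ge y_0$. Let $\xi=x_{k-1}$ vary over $W=[e^{-2L}/2,e^{-L}]$, with the other points fixed. Cut $W$ into equal pieces of length between $\exp(-K^{1/6})$ and $2\exp(-K^{1/6})$.*

*Then $y_1=\Phi(z(\xi))$ for a function $z:W\to I$, where $\Phi$ is formed from $x_1,\dots,x_{k-2}$. On each piece, apart from a moderate number of them, all difference quotients of $z$ equal $(1+o(1))s$. Here $s$ depends on the piece and $1/|s|$ is moderate.*

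*Proof.* Put $\rho=y_k$ and $\gamma=g(1)$. By (2), $\rho-Y$ is negligible, so $x_k$ is a knot by (11). Let $x_j$ be the last knot with $j\le k-2$, and set $z=y_j-(k-2-j)$. At least one of two cases holds.

*Case I: $g$ has no kink at $\xi$.* Apply (9) to $[x_j,1]$, with $\vartheta=g(x_j)/\gamma$:

$$\rho+S=(1-x_j)\gamma^{-r}a(\vartheta),\qquad z=2-S-R(\vartheta)(\rho+S).$$

Here $S-\xi$ is negligible.

*Case II: $\xi$ is a knot.* Apply (9) to $[\xi,1]$ and $[x_j,\xi]$, with $\theta=g(\xi)/\gamma$, $\vartheta=g(x_j)/g(\xi)$ and $\sigma=y_{k-1}$:

$$\rho=(1-\xi)\gamma^{-r}a(\theta),\qquad\sigma=1-R(\theta)\rho,$$

$$\sigma+S=(\xi-x_j)(\theta\gamma)^{-r}a(\vartheta),\qquad z=1-S-R(\vartheta)(\sigma+S).$$

Here $S$ is negligible.

In both cases $\vartheta$ is negligible, $\gamma\asymp1$ and $z>-b$. As $y_j<1$, we get $j>k-b-3>1$. Thus $0<y_j<1$, and truncation gives $y_1=\Phi(z)$.

*Reduced equations.* Put $H(\theta)=\theta^ra(\theta)(1-YR(\theta))$. Up to negligible remainders, the two cases give

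$$\text{I:}\quad z=2-bY-(1+b)\xi;\qquad\text{II:}\quad H(\theta)=\frac{Ya_0\xi}{1-\xi},\quad z=1-b+bYR(\theta). \tag{13}$$

In Case II we have $\theta\le\xi$ and $\theta^r(\sigma+S)\asymp\xi$. Hence $\theta\ge c\xi^{1/r}$ and $\sigma\ge c\xi^\beta$. So $\theta$ lies in the subinterval of $[ce^{-2L/r},e^{-L}]$ on which $1-YR>0$. On this subinterval the first two derivatives of $H$ and $R$ are moderate, $R'\le-1$, and

$$H'\ge Y\theta^ra(\theta)|R'(\theta)|\ge c .$$

*Exceptional pieces.* By uniqueness, the pinned solution depends continuously on $\xi$, so each case holds on a closed set. Where both hold, $\theta-\xi$ is negligible. Then (13) gives, up to a negligible error,

$$\frac1Y=R(\xi)+\frac{a_0\xi^\beta}{(1-\xi)a(\xi)} .$$

The right side is $b-b\xi^\beta+O(\xi)$ and has derivative below $-1$. Such points therefore meet at most two pieces, which we discard.

By (13), two points $\xi,\tilde\xi$ in the same case have $|\xi-\tilde\xi|$ bounded by a moderate multiple of $|z-\tilde z|$, plus a negligible term. We may thus also discard the moderate number of pieces on which $z$ comes within $\exp(-K^{1/6})$ of an integer.

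On each remaining piece a single case holds, by connectedness. There $z$ differs negligibly from the continuous function of $\xi$ defined by (13), so it stays between two consecutive integers. Hence $j$ is constant on the piece, and $y_j\ge\exp(-K^{1/6})$.

*Increments of the remainders.* Take two points of a remaining piece, with solutions $g$ and $\tilde g$. Write $\Delta$ for increments between them, and put

$$E=|\Delta\xi|+|\Delta\theta|+|\Delta\gamma|+|\Delta z|,$$

omitting $\theta$ in Case I. We show that the remainders in (13) have increments that are negligible multiples of $E$. This is immediate for the contributions of $x_j$, of $S-\xi$ in Case I, and of $S$ in Case II. It remains to treat $\rho$, $a(\vartheta)$ and $R(\vartheta)$.

For $\rho$, suppose that $t=\tilde\gamma-\gamma>0$. Applying (8) in both directions gives $\tilde\rho\ge\rho$. It also gives the lower bound in

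$$J_k(g)+(\rho+\tilde\rho)t\le J_k(g+2t)\le J_k(g)+2\rho t+2rt^2\int_1^{x_n}f/g ,$$

where the upper bound is Taylor's inequality. Now $g(x)\ge\gamma x$ for $x\ge1$. Splitting the integral at $\sqrt{x_{k+1}}$ and using (10) shows that it is negligible. Hence $|\Delta\rho|$ is a negligible multiple of $|\Delta\gamma|$. If $t=0$, then (8) makes the two solutions agree above 1, so $\Delta\rho=0$.

For $\vartheta$, truncate both problems at $x_j$. Adding their first order conditions gives

$$\int_0^{x_j}(\tilde g-g)(f-\tilde f)\le|\Delta z|\,|\Delta g(x_j)| .$$

Let $\Gamma=\max\{g(x_j),\tilde g(x_j)\}$. Since $\tilde g-g$ is linear on $[x_j/2,x_j]$, the left side is at least $r\Gamma^{-r-1}x_j|\Delta g(x_j)|^2/8$. By (9), $x_j\Gamma^{-r}\ge\exp(-K^{1/6})$. Therefore

$$|\Delta g(x_j)|/\Gamma\le C\exp(K^{1/6})|\Delta z| .$$

Both values of $\vartheta^\beta$ are negligible, and $|u^\beta-v^\beta|\le u^\beta(u-v)/u$ for $u\ge v>0$. It follows that $|\Delta\vartheta^\beta|$ is a negligible multiple of $E$. The same is then true of $|\Delta a(\vartheta)|$ and $|\Delta R(\vartheta)|$.

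*Difference quotients.* The equations for $\gamma$, together with (13) and $H'\ge c$, now bound $E$ by a moderate multiple of $|\Delta\xi|$ plus a negligible multiple of $E$. Absorbing the latter, we find that the remainders in (13) have negligible difference quotients.

Thus $\Delta z/\Delta\xi=(1+o(1))s$. In Case I, $s=-(1+b)$. In Case II, $s=ba_0Y^2R'(\theta)/H'(\theta)$, evaluated at any fixed point of the piece; the moderate bounds on second derivatives make this choice immaterial. □

**Proof of Proposition 4.** Let $x_1<\dots<x_n$ be the order statistics and $F$ the distribution function of $f_0$. Put

$$D_k=\log(x_k/x_{k-1}),\qquad V_j=\sum_{i<j}x_i/x_j .$$

*Step 1: the sample.* The convex function $f_0^{\alpha-1}$ tends to zero at the origin, so $x^rf_0(x)$ is nonincreasing. By (5), it is not constant near zero. Hence

$$\mathbb E(X/t\mid X<t)<1/(1+b)\qquad\text{for all }t>0 .$$

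This conditional mean is continuous in $t$. It tends to zero as $t\to\infty$ and, by (5), as $t\to0$. So it is at most $(1-2/M)/(1+b)$ for some integer $M>2$. By Hoeffding's inequality, applied conditionally on $x_j$, with probability tending to one

$$(1+b)V_j\le(1-1/M)j\qquad\text{for all }j>MK. \tag{14}$$

Write $\ell(x)=\log(1/x)$. Near zero, $F\asymp\ell^{-\kappa}$ and $xf_0/F\asymp1/\ell$. With probability tending to one, therefore, $\ell(x_k)\ge cK^{2.1}$ for $k\le MK$, and $\ell(x_k)\le CK^{2.1}$ for $k\ge K/2$.

Given $x_k,\dots,x_n$, we have $\mathbb P(D_k>t)=\{F(x_ke^{-t})/F(x_k)\}^{k-1}$. The hazard rate of $D_k$ is thus of order $k/(\ell(x_k)+t)$. It is $O(K^{-1.1})$ for $k\le MK$, and of exactly that order when $K/2\le k\le K$ and $t\le2L$. Successive conditioning shows that the following hold with probability tending to one.

(a) $D_k\ge K^{1/20}$ for all $2\le k\le MK$. The union bound is $O(K^{-0.05})$.

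(b) No two distinct indices at most $K+1$, within distance $K^{1/4}$ of each other, both have $D_k\le K^{1/4}$. The union bound is $O(K^{-0.45})$.

In particular, $V_j=o(1)$ uniformly for $j\le MK$.

*Step 2: reduction to the pinned problem.* Suppose that $\hat g(x_j)=0$ for some $j>1$. By the proof of Proposition 1, $n\hat f$ has mass at most $j$ to the left of $x_j$, and

$$\sum_{i<j}(x_j-x_i)=n\int_{x_1}^{x_j}(x_j-x)\hat f .$$

Since $(x_j-x)^r\hat f(x)$ is nondecreasing there, the right side is at most $jx_j/(1+b)$. So $j-1-V_j\le j/(1+b)$. As $b>1$, this contradicts (a) for $j\le MK$ and (14) for $j>MK$.

By Proposition 1, with probability tending to one we therefore have

$$n\delta_n=\max\{Y_1,0\}. \tag{15}$$

*Step 3: a close pair.* Let $[x_K,x_j]$ be the first cell of the problem defining $Y_K$. By (9), (14) and (a),

$$Y_K\ge j-K-b-(1+b)V_j\ge-b .$$

Proposition 2, applied to $x_{k-1},\dots,x_n$, gives

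$$\max_{2\le k\le K}|Y_{k-1}-T(Y_k)|=o(1). \tag{16}$$

So $Y_k\in I$ for all $k\le K$. Since $T(y)\ge y+1/2$ for $y<y_0$, at least $cK$ indices in $[K/2,K]$ have $Y_k\ge y_0$.

Let $k^*$ be the largest index in $[K/2,K]$ with $Y_k\ge y_0$ and $L\le D_k\le2L$. When the sample is revealed from the top, $Y_k$ is known before $D_k$. Each index with $Y_k\ge y_0$ succeeds with conditional probability at least $cLK^{-1.1}$. Since $LK^{-0.1}\to\infty$, the index $k^*$ exists with probability tending to one.

*Step 4: equidistribution.* Condition on $k^*=k$ and on all order statistics except $x_{k-1}$. Translate and rescale so that $x_1=0$ and $x_k=1$. By (a) and (b), with probability tending to one the fixed points satisfy the hypotheses of Lemma 2, and those of Lemma 1 with $N=k-2$.

The event $k^*=k$ restricts $x_{k-1}$ only through $L\le D_k\le2L$. The conditional density of $\xi$ is therefore nonincreasing on a subinterval of $W$, zero elsewhere, and moderate by (5). It is within $o(1)$ in $L_1$ of a density that is constant on each piece, and the exceptional pieces have probability $o(1)$.

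By Lemma 2, the conditional law of $z(\xi)$ is within $o(1)$ in total variation of a mixture of uniform laws on intervals of length at least $\exp(-2K^{1/6})$. Apply Lemma 1 and then (4), noting that $\tau^{k-3}\exp(2K^{1/6})\to0$. After removing the conditioning, we conclude that the law $\Lambda_n$ of $Y_1$ is within $o(1)$ in total variation of a mixture of $h_1,\dots,h_q$.

When $q=1$, this and (15) prove (i).

*Step 5: averaging.* Fix $i$, and compare the top $n-i+1$ order statistics in samples of sizes $n$ and $n+1$. Given their smallest members, the two collections have the same law. The values of $nF$ at those members converge in total variation to gamma laws of shapes $i$ and $i+1$. The distance between these gamma laws tends to zero as $i\to\infty$.

Couple the samples so that the two collections agree with high probability, and let $Y$ be their common first residual. By (16), the values of $Y_1$ in the two samples are $T^{i-1}(Y)+o_p(1)$ and $T^i(Y)+o_p(1)$. Letting first $n$ and then $i$ tend to infinity shows that $\Lambda_{n+1}-\Lambda_n\circ T^{-1}\to0$ weakly.

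Both laws approach the finite-dimensional set of mixtures of the $h_i$, so this convergence also holds in total variation. Since $\mathcal L$ permutes the $h_i$ cyclically, $q^{-1}\sum_{i<q}\Lambda_{n+i}\to\nu_\alpha$. Together with (15), this proves (ii). □

**Proof of Proposition 5.** Take $x_1=0$ and $x_i=\eta^{N-i}$ for $i\ge2$, with $w_N=1$. We let $\eta\to0$ after choosing $N$, the weights and $\epsilon$.

The arguments for Proposition 1 and for (1) apply to $dm=(1+\epsilon x)dx$, with $f\,dm$ in place of $f\,dx$. The increasing factor $1+\epsilon x$ preserves (10) and the bound on the total mass. As $\eta\to0$, this factor affects the limiting mean position only in the top interval. Hence only the first step of the limiting recursion changes, with $b$ replaced by

$$b_\epsilon=\frac{\int_0^1(1-x)x^{-r}(1+\epsilon x)\,dx}{\int_0^1x^{1-r}(1+\epsilon x)\,dx}.$$

Direct integration gives $b-b_\epsilon\asymp\epsilon$ for $0<\epsilon\le1$.

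Let $u_i$ and $v_i$ be the limits of $y_{N-i}$ under the two measures. Choose the weights successively as

$$w_{N-1}=\lfloor b\rfloor+1,\qquad w_{N-i-1}=\lfloor b\max\{u_i,v_i\}\rfloor+1 .$$

By (1), for $1\le i<N$,

$$0<\min\{u_i,v_i\}\le1,\qquad d_i:=|u_i-v_i|=b^{i-1}(b-b_\epsilon),\qquad w_{N-i}=d_i+O(1).$$

Since $b/(b-1)=1/r$, summation gives $n=d_{N-1}/r+O(N)$.

Fix a large constant $A$. For large $N$, choose $\epsilon$ so that $d_{N-1}=AN$. Then $n=(A/r+O(1))N$ and $\epsilon=O(ANb^{-N})\le e^{-cn}$. Also $d_{N-1}/n>t$ if $A$ is large enough.

For small $\eta$ both first residuals are positive, one below 2 and the other above $tn$. By Proposition 1, they are the two values of $n\delta_n$. □
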